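# Filtered Alphatron: optimal quantum learning with kernels and noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in quantum learning theory is how much time a quantum computer saves when it must return a classical hypothesis with a generalization guarantee. The Alphatron of Goel and Klivans learns a kernel model of norm $B$, perturbed by noise of mean square $\epsilon$ and passed through a monotone $L$-Lipschitz function. Its quantum version by Yang, Guo, Santha and Rebentrost reaches error $\eta=\Theta(L\sqrt\epsilon)$ with a run time bound no smaller than $R^6/\eta^5$, where $R=BL\ge1$. In this work, we reach every error down to $O(L^2\epsilon)$. With quantum access to the kernel matrix, the run time is $\tilde O(R^4/\eta^{5/2})$, while classical algorithms need $\Omega(R^4/\eta^3)$ entries. With access to feature states, which is cheaper to set up, the run time for a kernel of fixed degree is $\tilde O(R^3/\eta^2)$, and we prove that this is optimal up to logarithms. We also apply the results to two-layer sigmoid networks.

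## 1 Introduction

Generalized linear models are among the few non-linear models that can be learned provably under an arbitrary input distribution. The GLMtron [3] achieves this for any known monotone Lipschitz link function. The Alphatron [2] adds a kernel and a noise term, and thereby learns two-layer neural networks. For squared error $\eta$, one pass of stochastic gradient descent needs about $R^2/\eta^2$ examples and $R^4/\eta^4$ kernel evaluations. Nyström methods lower the dependence on $\eta$ to about $\eta^{-3}$ for the square and logistic losses [4, 5], and give savings for other losses under spectral assumptions [6]. Lower bounds on kernel evaluations were studied in [7, 8].

The closest quantum work is the Quantum Alphatron [1]. Its main theorem gives an advantage over the classical Alphatron when the range of the noise is large. That condition fails for sigmoid networks. Quantum algorithms are also known for margin classifiers [9], stochastic optimization [10], and generalized linear regression [11, 12]. The costs in [10–12] grow polynomially with the feature dimension, which here is exponential in the degree of the kernel. Gil-Fuster et al. [13] recently determined the cost of evaluating a trained kernel model from feature states, and asked for corresponding speedups in training.

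In this work, we improve the main theorem of [1] in three ways.

1. The attainable error drops from $O(L\sqrt\epsilon)$ to $O(L^2\epsilon)$, and the range of the noise plays no role.
2. Given the kernel matrix, the run time drops to $\tilde O(R^4/\eta^{5/2})$. The advantage holds over every classical algorithm with the same input and form of output.
3. Given feature states, the complexity is $\tilde\Theta(R^3/\eta^2)$. For constant $R$ and degree, training takes time nearly linear in the sample size.

The first improvement comes from an elementary change in the convergence argument. The other two use the variance reduction scheme of Johnson and Zhang [14] with two quantum subroutines. One filters the label noise out of the residual vector and returns a stochastic gradient of small variance, supported on a single example. The other stores a vector $w=\sum_i\alpha_i\psi(x_i)$ in a bosonic register. An inner product with $w$ then costs about $\|w\|_2/\theta$ for accuracy $\theta$, compared with $\|\alpha\|_1/\theta$ in [1, 13].

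The register is a Gaussian analogue of Zhandry's compressed oracle [15]. Related ideas are the bosonic representation of Gaussian averages [16, 26], the simulation of reflections from copies of a state [17], and the truncation of bosonic dynamics [18]. What we add is a bound on the particle number that makes the register cheap enough for the optimal run time.

Section 2 fixes the model and recalls the earlier algorithms. Section 3 constructs the gradient sampler, and Section 4 analyzes the main loop and its two implementations. Section 5 compares the run times with lower bounds and states the final theorem. Section 6 treats neural networks.

## 2 Preliminaries and Alphatron algorithm

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|f\|_{\mathcal D}^2:=\mathbb E f(x)^2$ for the norm under the data distribution. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including the inverse failure probability. A unitary *block-encodes* a matrix if that matrix is its block with all ancillas in state $|0\rangle$. A vector counts as a matrix with one column. The standard subroutines we use are Facts 1–4 in Appendix C.

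### 2.2 Cost of operations

As in [1], we neglect rounding errors and use quantum random access memory (QRAM) for classical data. An arithmetic operation, a memory access, and an evaluation of the link function each cost $\tilde O(1)$. Section 4.3 also uses the random access gate of [19], which swaps a work qubit with a memory qubit whose address is in superposition. The number of calls to the input does not depend on these conventions.

### 2.3 The learning model

For $x$ in the unit ball of $\mathbb R^n$, the multinomial feature map and kernel of degree $d\ge 1$ are

$$\psi(x):=\frac1{\sqrt{d+1}}\bigoplus_{i=0}^d x^{\otimes i}\in\mathbb R^p,\qquad \mathcal K_d(x,x'):=\langle\psi(x),\psi(x')\rangle=\frac1{d+1}\sum_{i=0}^d\langle x,x'\rangle^i.$$

Note that $\|\psi(x)\|\le1$.

**Definition 1 (Concept class [1, 2]).** Let $u:\mathbb R\to[0,1]$ be known, non-decreasing and $L$-Lipschitz. Examples $(x,y)$, with $y\in[0,1]$, are drawn from a distribution $\mathcal D$ such that

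$$c(x):=\mathbb E[y\mid x]=u\big(\langle v,\psi(x)\rangle+\xi(x)\big),\qquad \|v\|\le B,\quad|\xi|\le\zeta,\quad\|\xi\|_{\mathcal D}^2\le\epsilon.$$

The error of a hypothesis $h$ is $\varepsilon(h):=\|h-c\|_{\mathcal D}^2$.

We assume $R:=BL\ge1$, enlarging $B$ otherwise. In Sections 3 and 4 we replace $(u,v,\xi)$ by $(u(\cdot/L),Lv,L\xi)$. Then $u$ is $1$-Lipschitz, $\|v\|\le R$, and $\|\xi\|_{\mathcal D}^2\le\epsilon_*:=L^2\epsilon$. Our hypotheses are $h_w(x):=u(\langle w,\psi(x)\rangle)$, where $w=\sum_i\alpha_i\psi(x_i)$ is given as a classical list of coefficients and examples.

Let $(x_j,y_j)_{j=1}^m$ be independent examples, and put $\psi_j:=\psi(x_j)$. We consider two inputs. Both include quantum query access to the labels, and all oracles may be controlled or inverted.

**Data Input 1 (Kernel matrix).** We can apply $|i,j\rangle|0\rangle\mapsto|i,j\rangle|\mathcal K_d(x_i,x_j)\rangle$.

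Ref. [1] states this access one row at a time. We also put the row index in superposition. This is available when the matrix is kept in QRAM, as in Appendix E of [1].

**Data Input 2 (Feature states).** We can apply a real orthogonal operator $\sum_j|j\rangle\langle j|\otimes U_j$, where $U_j$ block-encodes $\psi_j$.

Storing the $x_j$ in the data structure of [20] takes time $\tilde O(mn)$ and provides Data Input 2 at cost $\tilde O(d)$ per call. One prepares a uniform superposition over $i\in\{0,\dots,d\}$ and then prepares $x_j$ in the first $i$ of $d$ registers. Storing the kernel matrix takes time $\Omega(m^2)$.

### 2.4 Alphatron algorithm

The Alphatron repeatedly adds to $w$ the empirical mean of $(y-h_w(x))\psi(x)$. Let $\Gamma:=\max\{1,\zeta^2/(B\sqrt\epsilon)\}$. For $\eta=\Theta(L\sqrt\epsilon)$, the run times in Section 5 of [1] can be written as

$$\tilde O(\Gamma^5R^6/\eta^5)\ \text{ classically},\qquad\tilde O(\Gamma^4R^6/\eta^5)\ \text{ quantumly}.$$

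The advantage in the main theorem of [1] is the factor $\Gamma$.

## 3 Filtering and sampling of the gradient

Suppose a hypothesis already has error about $\Delta$. Its residuals can still have constant size because the labels are noisy. Most of this noise lies in eigenspaces of the kernel matrix with small eigenvalues, which contribute little to the gradient. We remove that part and amplify the rest.

For $N$ examples, let $\Psi$ be the matrix with rows $\psi_j^{\mathsf T}/\sqrt N$. Put $K:=\Psi\Psi^{\mathsf T}$, so that $\operatorname{tr}K\le1$.

**Lemma 1 (Filter).** For each integer $T\ge1$ and each of the two inputs, there is a polynomial $f$ satisfying

$$0\le f(\sigma)\le1,\qquad f(\sigma)^2\le T\sigma,\qquad\sigma(1-f(\sigma))^2\le1/T\qquad(0\le\sigma\le1).\tag{1}$$

The matrix $f(K)/2$ can be block-encoded with $O(T)$ calls to Data Input 1, or $O(\sqrt T)$ calls to Data Input 2, respectively.

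*Proof.* For $s=\sin\phi$, define

$$F_k(s):=1-\frac{\sin^2k\phi}{k^2\sin^2\phi}=1-\frac1{k^2}\sum_{a,b=0}^{k-1}\cos\big(2(a-b)\phi\big).$$

The first expression gives $0\le1-F_k(s)\le\min\{1,(ks)^{-2}\}$. Since $1-\cos2l\phi\le2l^2s^2$, the second gives $F_k(s)\le k^2s^2/3$. Moreover, $\cos2l\phi=(-1)^l\mathrm T_{2l}(s)$, where $\mathrm T_{2l}$ is a Chebyshev polynomial. By Fact 1(a,c), $O(k)$ calls to a block-encoding of $A$ therefore block-encode $F_k(\sqrt{A^\dagger A})/2$.

Data Input 1 block-encodes $A=K$ by Fact 1(b). Take $f=F_T$. Then (1) follows from $f^2\le\sqrt f$ and $(1-f)^2\le\sqrt{1-f}$.

Data Input 2 block-encodes $A=\Psi^{\mathsf T}$: apply the oracle and project the index onto the uniform superposition. Take $k=\lceil\sqrt T\rceil$ and $f(\sigma)=F_k(\sqrt\sigma)$. Then (1) follows from $T\le k^2\le3T$. ∎

**Lemma 2 (Gradient sampler).** Let $\Delta\in(0,1]$, and fix $\tilde h$ with values in $[0,1]$ and $\varepsilon(\tilde h)\le4\Delta$. Draw $N=T/\Delta$ examples and put

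$$r_j:=\frac{y_j-\tilde h(x_j)}{\sqrt N},\qquad\mu:=\mathbb E\big[(c(x)-\tilde h(x))\psi(x)\big],\qquad\lambda:=50\sqrt\Delta.$$

There is a circuit that makes $\tilde O(\Delta^{-1/2})$ calls to block-encodings of $r$ and $f(K)/2$, and outputs $j\in[N]$ and $s\in\{-1,0,1\}$. With probability at least $0.98$ over the examples,

$$\big\|\mathbb E_{j,s}[\lambda s\psi_j]-\mu\big\|\le35\sqrt{\Delta/T}.\tag{2}$$

*Proof.* Let $P=f(K)$ and write $r=\bar r+r'$, where $\bar r_j=(c(x_j)-\tilde h(x_j))/\sqrt N$. Then $\mathbb E\|\bar r\|^2\le4\Delta$. Given the points $x_j$, the entries of $r'$ are independent and centered, with variance at most $1/(4N)$. By (1),

$$\mathbb E\|Pr\|^2\le4\Delta+\frac{\mathbb E\operatorname{tr}P^2}{4N}\le5\Delta,\qquad\mathbb E\|\Psi^{\mathsf T}(I-P)r\|^2\le\frac{4\Delta}T+\frac1{4N}.$$

The vector $\Psi^{\mathsf T}r$ is an average of $N$ independent vectors with norm at most one and mean $\mu$. Hence $\mathbb E\|\Psi^{\mathsf T}r-\mu\|^2\le1/N$, and so $\mathbb E\|\Psi^{\mathsf T}Pr-\mu\|^2\le11\Delta/T$. By Markov's inequality, with probability at least $0.98$,

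$$\|Pr\|\le\sqrt{500\Delta}\le\lambda/2,\qquad\|\Psi^{\mathsf T}Pr-\mu\|\le34\sqrt{\Delta/T}.$$

Fact 1(d) now gives a unitary $V$ block-encoding a real vector $b$ with $\|b-Pr/\lambda\|\le1/(50\sqrt T)$.

Put a control qubit in $|+\rangle$. On its $0$ branch prepare the uniform superposition over $[N]$, and on its $1$ branch apply $V$. Apply a Hadamard gate to the control and measure everything. If an ancilla is nonzero, set $s=0$. Otherwise let $s=\pm1$ record the control and let $j$ be the index. The outcome $(j,\pm1)$ has probability $(N^{-1/2}\pm b_j)^2/4$. Thus $\mathbb E[s\psi_j]=\Psi^{\mathsf T}b$, and (2) follows from $\|\Psi\|\le1$. ∎

## 4 Filtered Alphatron

### 4.1 Main loop with approximate inner products

The algorithm halves the error in stages $\Delta=1,\frac12,\frac14,\dots$. Let $\gamma$ be a sufficiently small absolute constant. At stage $\Delta$, set

$$T:=\lceil R^2/\gamma^2\rceil/\Delta,\qquad\theta:=\sqrt{\gamma\Delta},\qquad\rho:=5000R.$$

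Then $R^2\le\gamma^2T\Delta\le2R^2$.

A list is *admissible* if it has at most $2T$ terms, $\|\alpha\|_1\le T\sqrt\Delta$, and all its partial sums have norm at most $\rho$. Such a list stays admissible at later stages. A *norm test* is correct if it accepts when the norm is at most $\rho/2$ and rejects when it exceeds $\rho$.

**Definition 2 (Evaluator).** An evaluator assigns to each pair $(w,x)$ a distribution of real numbers $\hat z$, from which each use draws independently. It is *accurate* if, for every $\|w\|\le\rho$,

$$\mathbb E_{x\sim\mathcal D}\,\mathbb E_{\hat z}\big(\hat z-\langle w,\psi(x)\rangle\big)^2\le\theta^2.$$

> **Algorithm 1: TRIAL**
>
> **Input:** $\Delta$ and an admissible list $\tilde w$.
>
> 1. Take $N=T/\Delta$ fresh examples and $T$ further fresh points $x'_0,\dots,x'_{T-1}$.
> 2. Start an evaluator. Let $\tilde h(x)$ denote the mean of $u(\hat z)$ on input $(\tilde w,x)$. For each $t<T$, draw $\tilde y_t=u(\hat z)$ on input $(\tilde w,x'_t)$, and draw $(j_t,s_t)$ by Lemma 2.
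> 3. Start a second evaluator and set $w_0=0$. For $t=0,\dots,T-1$, draw $\hat z_t$ on input $(w_t,x'_t)$ and set
> $$w_{t+1}=w_t+\gamma\big(\tilde y_t-u(\hat z_t)\big)\psi(x'_t)+\gamma\lambda s_t\psi_{j_t}.$$
> Before appending either term, check that the new list has $\|\alpha\|_1\le T\sqrt\Delta$ and then that its sum passes a norm test. If not, return the empty list.
>
> **Output:** $w_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Lemma 3 (Guarantee for TRIAL).** Assume $\epsilon_*\le\gamma\Delta$ and $\varepsilon(h_{\tilde w})\le\Delta$. Fix two accurate evaluators, and let all norm tests be correct. Then the output is admissible, and its error is at most $\Delta/256$ with probability at least $0.95$.

*Proof.* The checks enforce admissibility. We analyze the iteration without them and show that they are unlikely to stop it.

Accuracy gives $\mathbb E(\tilde y_t-c(x'_t))^2\le(\sqrt\Delta+\theta)^2\le4\Delta$. By Jensen's inequality, $\varepsilon(\tilde h)\le4\Delta$. Fix $N$ examples for which (2) holds. The tuples $(x'_t,\tilde y_t,j_t,s_t)$ are then independent over $t$.

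Let $\mathbb E_t$ denote expectation given the steps before $t$. Let $\tau$ be the first $t\le T$ with $\|w_t\|>2300R$, or $T$ if there is none. Write $w_{t+1}=w_t+\gamma g_t$, and define

$$X_t:=\|w_t-v\|^2,\qquad q_t:=\mathbb E_t\big(u(\hat z_t)-c(x'_t)\big)^2.$$

For $t<\tau$, omitting the argument $x'_t$, we have

$$\big\|\mathbb E_tg_t-\mathbb E_t[(c-u(\hat z_t))\psi]\big\|\le35\sqrt{\Delta/T},\qquad\mathbb E_t\|g_t\|^2\le3q_t+7512\Delta.\tag{3}$$

Put $z^*=\langle v,\psi\rangle+\xi$ and $\nu=\hat z_t-\langle w_t,\psi\rangle$. Then $c=u(z^*)$ and $\langle w_t-v,\psi\rangle=(\hat z_t-z^*)+(\xi-\nu)$. A non-decreasing $1$-Lipschitz function satisfies $(u(z)-u(z'))(z-z')\ge(u(z)-u(z'))^2$. Therefore

$$\mathbb E_t\big[(u(\hat z_t)-c)\langle w_t-v,\psi\rangle\big]\ge q_t-\tfrac12q_t-\tfrac12\mathbb E_t(\xi-\nu)^2\ge\tfrac12q_t-2\gamma\Delta.\tag{4}$$

The bias in (3) contributes at most $70\gamma\sqrt{\Delta X_t/T}\le X_t/T+1225\gamma^2\Delta$ to $\mathbb E_tX_{t+1}$. Expanding the square and using (3), (4) and $\gamma\le1/6$ gives

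$$\mathbb E_tX_{t+1}\le(1+1/T)X_t-\tfrac\gamma2q_t+9000\gamma^2\Delta.$$

Consequently,

$$Y_t:=(1+1/T)^{-t}X_t+\frac\gamma6\sum_{i<t}q_i+9000(T-t)\gamma^2\Delta,$$

stopped at $\tau$, is a nonnegative supermartingale with $Y_0\le18001R^2$. By the maximal inequality, it stays at most $100Y_0$ with probability at least $0.99$. On this event, $\|w_t\|\le R+\sqrt{100eY_0}<2300R$ for all $t\le\tau$. Thus $\tau=T$, all norm tests accept, and

$$\frac1T\sum_{t<T}q_t\le\frac{600Y_0}{\gamma T}=O(\gamma\Delta).$$

Except with probability $0.01$, the random output index then has $q_t=O(\gamma\Delta)$. Its error is at most $2q_t+2\theta^2\le\Delta/256$ for small $\gamma$.

It remains to check the coefficients. The supermartingale gives $\mathbb E\sum_{t<\tau}q_t\le6Y_0/\gamma\le T\Delta$ for small $\gamma$. By Cauchy–Schwarz,

$$\mathbb E\sum_{t<\tau}|\tilde y_t-u(\hat z_t)|\le\mathbb E\sum_{t<\tau}\big(2\sqrt\Delta+\sqrt{q_t}\big)\le3T\sqrt\Delta.$$

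Except with probability $0.01$, the list up to time $\tau$ thus has $\|\alpha\|_1\le350\gamma T\sqrt\Delta\le T\sqrt\Delta$. The failure probabilities sum to $0.05$. ∎

We raise the success probability by the usual median selection in a metric space [22].

> **Algorithm 2: FILTERED_ALPHATRON**
>
> **Input:** target error $\eta$ and failure probability $\delta$.
>
> Set $\tilde w=0$. For $\Delta=1,\frac12,\dots$, while $\Delta>\eta$:
>
> 1. Run TRIAL$(\Delta,\tilde w)$ independently $\Theta(\log\frac2{\eta\delta})$ times.
> 2. Evaluate each resulting hypothesis on $\Theta(\Delta^{-1}\log\frac2{\eta\delta})$ fresh points, to additive error $\kappa:=\sqrt\Delta/16$.
> 3. Replace $\tilde w$ by a candidate whose estimated root mean square distance to more than half of the candidates is at most $5\kappa$. If there is none, take any candidate.
>
> **Output:** $\tilde w$.

**Theorem 1 (Guarantee for FILTERED_ALPHATRON).** Let $\epsilon_*/\gamma\le\eta<1$. Suppose each evaluator is chosen with fresh randomness and is accurate with probability at least $0.99$. Suppose all norm tests and all estimates in step 2 are correct, except with total probability $\delta/4$. Then Algorithm 2 uses $m=\tilde O(R^2/\eta^2)$ examples and returns a list of $O(R^2/\eta)$ terms. Its error is at most $\eta$ with probability at least $1-\delta/2$.

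*Proof.* Replace wrong tests and estimates by correct ones. This changes the execution with probability at most $\delta/4$. We show by induction that stage $\Delta$ starts with error at most $\Delta$, which is trivial for $\Delta=1$.

By Lemma 3, each candidate independently satisfies $\|h-c\|_{\mathcal D}\le\kappa$ with probability at least $0.93$. Call such a candidate good. By Chernoff bounds, both of the following hold except with probability $\eta\delta/8$.

- More than half of the candidates are good.
- For each pair of candidates, the true and empirical squared distances $D$ and $\hat D$ satisfy $\hat D\le2D+\kappa^2$ and $D\le2\hat D+\kappa^2$.

Two good candidates then have estimated distance at most $3\kappa+2\kappa$, so step 3 finds a qualifying candidate. That candidate has empirical distance at most $7\kappa$ from some good one, hence true distance at most $10\kappa$. Its error is at most $121\kappa^2<\Delta/2$. A union bound over the stages completes the proof. ∎

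### 4.2 Run time with the kernel matrix

**Theorem 2 (Kernel matrix access).** With Data Input 1, the assumptions of Theorem 1 can be met in time $\tilde O(R^4/\eta^{5/2})$.

*Proof.* Every list has at most $2T$ terms. An inner product $\langle w,\psi_j\rangle$ can therefore be computed exactly in time $\tilde O(T)$, also for $j$ in superposition. This implements the evaluators and step 2 of Algorithm 2. It lets us maintain $\|w\|^2$ exactly for the norm tests. With one controlled rotation, it also block-encodes the vector $r$ of Lemma 2.

By Lemmas 1 and 2, each pair $(j_t,s_t)$ costs $\tilde O(T/\sqrt\Delta)$. A trial thus costs $\tilde O(T^2/\sqrt\Delta)=\tilde O(R^4/\Delta^{5/2})$. The selection costs $\tilde O(T/\Delta)$, which is smaller. Sum over the stages. ∎

### 4.3 Quantum speedup with feature states

With Data Input 2, the filter costs only $O(\sqrt T)$. Direct amplitude estimation of an inner product still costs about $\|\alpha\|_1/\theta$, which can be of order $T$. The following data structure removes this bottleneck.

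**Definition 3 (Program with a Gaussian register).** Let $M\ge1$. A vector $G\sim\mathcal N(0,I_p)$ is drawn once, and $w$ starts at zero. A program is a sequence of two kinds of operations.

- An *addition* replaces $w$ by $w+\alpha\psi_j$, for classical $\alpha$ and $j$.
- A *run* is a circuit on fresh qubits, all measured at its end. It consists of real orthogonal gates that do not depend on $G$, and of possibly controlled or inverted *queries*

$$\sum_j|j\rangle\langle j|\otimes e^{\varphi_j\mathsf J},\qquad\varphi_j:=\Big\langle w+\frac G{\sqrt M},\psi_j\Big\rangle,\qquad\mathsf J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The order of the operations and the number $Q_i$ of queries in the $i$-th run are fixed in advance. Everything else may depend on earlier outcomes.

**Theorem 3 (Gaussian register).** Suppose $\sum_iQ_i^2\le M^2$ and $\|w\|\le1$ throughout. Then the joint distribution of all outcomes, averaged over $G$, can be reproduced within total variation distance $\delta$. Each query costs $\tilde O(1)$ calls to Data Input 2, and each addition costs $\tilde O(1+|\alpha|M)$ calls. The additional time is $\tilde O(d)$ per call, and the register has $\tilde O(dM)$ qubits.

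The proof is in Appendix A. The point of the theorem is that the lengths of different runs add in squares. Requiring $M\ge\sum_iQ_i$ would give no gain here.

**Theorem 4 (Feature state access).** Let $\epsilon_*/\gamma\le\eta<1$. With Data Input 2, Algorithm 2 can be implemented to reach error $\eta$ with probability at least $1-\delta$, using $\tilde O(R^3/\eta^2)$ calls and time $\tilde O(dR^3/\eta^2)$.

*Proof.* We first describe the algorithm with ideal registers. Steps 2 and 3 of a trial use two separate registers, one after the other. The first is loaded with $\tilde w/\rho$, term by term. The second holds $w_t/\rho$. By Fact 4, all runs can be written with real gates.

*Evaluator.* Let the register hold $w/\rho$. By Fact 3, $\tilde O(\rho/\theta)=\tilde O(\sqrt T)$ queries give an estimate $\hat\varphi\in(-\pi,\pi]$ of $\varphi_j$ with mean square circular error at most $(\theta/4\rho)^2$. Return $\hat z=\rho\hat\varphi$. For fixed $G$, its distribution depends only on $(w,x_j)$.

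The target $\langle w,\psi(x)\rangle/\rho$ lies in $[-1,1]$, so its distance from $\hat\varphi$ is at most twice the circular distance. Hence

$$\mathbb E_{\hat z}\big(\hat z-\langle w,\psi(x)\rangle\big)^2\le\frac{\theta^2}2+\frac{8\rho^2}M\langle G,\psi(x)\rangle^2.$$

With probability at least $0.99$ over $G$, we have $\mathbb E_x\langle G,\psi(x)\rangle^2\le100$. The evaluator is then accurate, provided $M\ge1600\rho^2/\theta^2$.

*Residual vector.* Prepare a uniform superposition over $j$ and run the phase estimation without measuring. Rotate an ancilla so that its amplitude on $|0\rangle$ is $y_j-u(\hat z)$, and undo the phase estimation. The amplitude of $|j\rangle$ with all ancillas zero is $(y_j-\mathbb Eu(\hat z))/\sqrt N=r_j$. This is the block-encoding required in Lemma 2.

*Cost of the registers.* Each register serves $O(T)$ runs with $\tilde O(\sqrt{T/\Delta})$ queries each. Both conditions on $M$ therefore hold for some $M=\tilde O(T/\sqrt\Delta)$. The queries and filters cost $\tilde O(T^{3/2}/\sqrt\Delta)=\tilde O(R^3/\Delta^2)$ calls. The additions cost

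$$\tilde O\big(T+M\|\alpha\|_1/\rho\big)=\tilde O(T^2/R)=\tilde O(R^3/\Delta^2).$$

*Tests and selection.* With the list in QRAM, one call block-encodes $w/\|\alpha\|_1$. By Fact 2, a norm test costs $\tilde O(1+\|\alpha\|_1/\rho)=\tilde O(\sqrt T)$ calls. An estimate in step 2 of Algorithm 2 costs $\tilde O(1+\|\alpha\|_1/\kappa)=\tilde O(T)$ calls. These contribute $\tilde O(T^{3/2}+T/\Delta)$ per stage, which is within the bound.

Finally, apply Theorem 3 to each register, with total variation errors summing to $\delta/4$. Its norm condition holds until a norm test first errs. We apply it to the program halted at that point and count halting as failure, as in Theorem 1. The total failure probability is below $\delta$. ∎

## 5 Discussion

We now compare the run times with lower bounds. The hard distributions have $\xi=0$, so they belong to the concept class for every $\zeta$ and $\epsilon$.

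**Theorem 5 (Lower bounds).** Fix $d\ge1$, and let $u(z)=\frac12(1+\tanh2z)$, so that $L=1$. Let $B=R\ge1$, and let $\eta$ be smaller than a constant depending on $d$. Consider a learner that reaches error $\eta$ with probability at least $0.99$ for every $n$ and every distribution in Definition 1. It may use any sample size and read the labels for free. The following bounds hold, with constants depending only on $d$.

1. A quantum learner needs $\Omega(R^3/\eta^2)$ calls to Data Input 2 or queries to coordinates of the $x_j$.
2. A classical learner that reads coordinates of the $x_j$ needs $\Omega(R^4/\eta^3)$ queries.
3. A classical learner that reads kernel entries and returns the coefficients of $u(\sum_j\alpha_j\mathcal K_d(x_j,\cdot))$ needs $\Omega(R^4/\eta^3)$ queries.

Parts 1 and 2 allow arbitrary hypotheses. The proof is in Appendix B, and Table 1 collects the bounds.

| Algorithm | Input | Error reached | Cost |
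|---|---|---|---|
| Alphatron [1, 2] | kernel entries | $\eta=\Theta(L\sqrt\epsilon)$ | $\tilde O(\Gamma^5R^6/\eta^5)$ |
| Quantum Alphatron [1] | kernel entries | $\eta=\Theta(L\sqrt\epsilon)$ | $\tilde O(\Gamma^4R^6/\eta^5)$ |
| Any classical (Theorem 5) | kernel entries or coordinates | $\eta$ | $\Omega(R^4/\eta^3)$ |
| Theorem 2 | Data Input 1 | any $\eta\ge CL^2\epsilon$ | $\tilde O(R^4/\eta^{5/2})$ |
| Theorem 4 | Data Input 2 | any $\eta\ge CL^2\epsilon$ | $\tilde O(dR^3/\eta^2)$ |
| Any quantum (Theorem 5) | Data Input 2 | $\eta$ | $\Omega(R^3/\eta^2)$ |

*Table 1. Upper bounds are run times and lower bounds are query counts. Here $\Gamma\ge1$ and $C=1/\gamma$.*

Undoing the rescaling of Section 2.3 and combining Theorems 1, 2, 4 and 5 gives the main result.

**Theorem 6 (Quantum p-concept learning via the FILTERED_ALPHATRON).** There is an absolute constant $C$ with the following property. For every link $u$, every $\zeta$, and every $\eta\in[CL^2\epsilon,1)$, the class of Definition 1 can be learned to error $\eta$ with probability $1-\delta$ from $\tilde O(R^2/\eta^2)$ examples. The output is a classical list of $O(R^2/\eta)$ coefficients.

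1. With Data Input 1, the run time is $\tilde O(R^4/\eta^{5/2})$.
2. With Data Input 2, the run time is $\tilde O(dR^3/\eta^2)$.
3. Starting from classical examples and including all memory preparation, the run time is $\tilde O\big((nR^2+dR^3)/\eta^2\big)$.

In the setting of Theorem 5, the first bound beats every classical kernel learner by a factor $\eta^{-1/2}$, up to logarithms. The second bound is optimal up to logarithms.

We do not claim that the first bound is optimal among quantum algorithms with access to the kernel matrix.

## 6 Applications for learning two-layer neural networks

Consider the network $\mathcal N(x)=u\big(\sum_{i=1}^kb_i\sigma(\langle a_i,x\rangle)\big)$. Here $\sigma$ is the sigmoid, $\|b\|\le1$, $\|a_i\|\le1$, and $u$ is as in Definition 1 with $L\ge1$.

We use the following approximation result of [2], in the form stated in Section 6 of [1]. There is a constant $C_{\rm sig}$ such that, for every $\epsilon_0\in(0,1)$, the inner sum is uniformly within $\sqrt k\epsilon_0$ of some $\langle v,\psi(x)\rangle$ with $d=O(\log(1/\epsilon_0))$ and $\|v\|\le(\sqrt k/\epsilon_0)^{C_{\rm sig}}$. Ref. [1] obtains a speedup only after adding noise of large range to the network. Theorem 6 applies to the network itself.

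**Corollary 1.** Suppose $\mathbb E[y\mid x]=\mathcal N(x)$, let $\eta\in(0,1)$, and put $R=L\,(kL\sqrt{C/\eta})^{C_{\rm sig}}$. Then $\mathcal N$ can be learned to error $\eta$ from classical examples in quantum time $\tilde O((nR^2+R^3)/\eta^2)$.

*Proof.* Choose $\epsilon_0=\sqrt{\eta/(Ck)}/L$. Then $\epsilon=k\epsilon_0^2$ satisfies $CL^2\epsilon=\eta$, and $d$ is logarithmic. Apply Theorem 6. ∎

Theorem 5 concerns the whole concept class. It does not give a lower bound for these particular networks.

## Appendix A. Proof of Theorem 3

Let $\mathcal F$ be the complex $L^2$ space of the standard Gaussian measure on $\mathbb R^p$. Let $\mathsf N$ be the Hermite degree operator, and let $\Pi_k$ project onto degrees at most $k$. For $\mu\in\mathbb R^p$, put $\mathsf a(\mu)=\partial_\mu$ and $\mathsf a^\dagger(\mu)=\langle g,\mu\rangle-\partial_\mu$. We use two standard facts [26].

- The degree-$k$ subspace is isometric to the symmetric $k$-tensors over $\mathbb C^p$, and $\mathsf a^\dagger(\mu)$ acts on it as $\Phi\mapsto\sqrt{k+1}\operatorname{Sym}(\Phi\otimes\mu)$.
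- The unitary $\mathsf W_\mu:=\exp\big(\frac12(\mathsf a^\dagger(\mu)-\mathsf a(\mu))\big)$ acts as $F(g)\mapsto F(g-\mu)e^{\langle\mu,g\rangle/2-\|\mu\|^2/4}$.

In particular, $\mathsf W_\mu\mathsf W_{\mu'}=\mathsf W_{\mu+\mu'}$. Also, $O(g)\mathsf W_\mu=\mathsf W_\mu O(g+\mu)$ for multiplication by any bounded matrix function $O$.

**Step 1: exact simulation.** Start a register $\mathcal F$ in the constant function $1$. Implement an addition by $\mathsf W_{\alpha\sqrt M\psi_j}$. Implement a query with the angles $\langle g,\psi_j\rangle/\sqrt M$. Defer all measurements. By the two identities above, the state at any time is

$$\sum_\omega|\omega\rangle\otimes\mathsf W_{\sqrt Mw_\omega}\phi_\omega.\tag{5}$$

Here $\omega$ lists the outcomes of completed runs, and $w_\omega$ is the corresponding value of $w$. The vector $\phi_\omega(g)$ is the unnormalized state of the ideal program on this branch when $G=g$. Thus $\omega$ has probability $\mathbb E_G\|\phi_\omega(G)\|^2$, as required.

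**Step 2: the degree is small.** The function $\phi=(\phi_\omega)_\omega$ is a finite sum of exponentials $e^{i\langle\nu,g\rangle}$ with vector coefficients, so it extends to $\mathbb C^p$. For real $g,g'$, put $\|g'\|_*:=\max_j|\langle g',\psi_j\rangle|$. We claim

$$\|\phi(g+ig')\|^2\le\exp\big(2M\|g'\|_*^2\big).\tag{6}$$

Consider a run with $Q$ queries, or an initial part of it. At the argument $g+ig'$, each query is $e^Ae^{iA'}$, where $A,A'$ are real antisymmetric and $\|A'\|\le\|g'\|_*/\sqrt M$. Every gate $O$ therefore satisfies $O^{\mathsf T}O=I$. If the resulting vector is $z+iz'$ with $z,z'$ real, it follows that $\|z\|^2-\|z'\|^2=1$.

Expand all factors $e^{iA'}$ in power series. Only terms of odd total order contribute to $z'$. Hence $\|z'\|\le\sinh s$, where $s=Q\|g'\|_*/\sqrt M$, and

$$\|z+iz'\|^2\le1+2\sinh^2s=\cosh2s\le e^{2s^2}.$$

This holds on every branch, and distinct branches are orthogonal. The bounds for successive runs therefore multiply. Now (6) follows from $\sum_iQ_i^2\le M^2$.

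For standard Gaussian $g'$ and $t>0$, Mehler's formula reads

$$\big((1+t^2)^{\mathsf N/2}\phi\big)(g)=\mathbb E_{g'}\,\phi\big(\sqrt{1+t^2}\,g+itg'\big).$$

Indeed, on $e^{i\langle\nu,g\rangle}$ both sides equal $\exp\big(i\sqrt{1+t^2}\langle\nu,g\rangle+t^2\|\nu\|^2/2\big)$. Take $t^2=1/(8M)$. Jensen's inequality and (6) give

$$\big\|(1+t^2)^{\mathsf N/2}\phi\big\|^2\le\sum_{j=1}^m\mathbb E\,e^{\langle g',\psi_j\rangle^2/4}\le\sqrt2\,m.$$

Consequently,

$$\|(I-\Pi_\ell)\phi\|^2\le2m\,e^{-\ell/(9M)}.\tag{7}$$

**Step 3: truncation.** Each query, each addition, and each $\mathsf W$ in (5) has the form $e^H$ with $H$ anti-Hermitian. The operator $H$ changes the degree by at most one and satisfies $\|H\Pi_k\|\le2\sqrt{M(k+1)}$. For additions this uses $\|\alpha\psi_j\|\le2$, which follows from $\|w\|\le1$.

Let $F$ be a unit vector of degree at most $\ell$, where $\ell\ge250M$. Taylor's theorem gives

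$$\Big\|e^HF-\sum_{k<\ell}\frac{H^kF}{k!}\Big\|\le\frac{\|H^\ell F\|}{\ell!}\le\frac{(2\sqrt{2M\ell})^\ell}{\ell!}\le2^{-\ell}.\tag{8}$$

For $\Lambda\ge2\ell$, the operator $H_\Lambda:=\Pi_\Lambda H\Pi_\Lambda$ satisfies the same bound with the same Taylor polynomial.

By (7) and (8), the part of (5) above degree $2\ell$ has norm at most $\delta':=\sqrt{2m}\,e^{-\ell/(18M)}+2^{-\ell}$. Set $\Lambda=4\ell$ and apply (8) with $2\ell$ in place of $\ell$. Replacing $e^H$ by $e^{H_\Lambda}$ then changes its action on the exact state by at most $2\delta'+2^{1-2\ell}$. All these operators are unitary, so the errors add. For $S$ additions and queries in total, some $\Lambda=O(M\log(2mS/\delta))$ makes the total error at most $\delta/2$.

**Step 4: the circuit.** Use a counter $k\le\Lambda$ and $\Lambda$ cells, each large enough for a feature state. Encode a symmetric $k$-tensor in the first $k$ cells and leave the others in $|0\rangle$. Define

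$$A_j:=\sum_{k<\Lambda}\sqrt{\frac{k+1}\Lambda}\,|k+1\rangle\langle k|\otimes\Big(\frac1{k+1}\sum_{l=1}^{k+1}\mathrm{SWAP}_{l,k+1}\Big)\big(|\psi_j\rangle\langle0|\big)_{k+1}.$$

On encoded states, $A_j$ appends $\psi_j$ and symmetrizes, while $A_j^\dagger$ contracts the last occupied cell with $\psi_j$. Both preserve the encoded subspace. There they equal the truncations of $\mathsf a^\dagger(\psi_j)/\sqrt\Lambda$ and $\mathsf a(\psi_j)/\sqrt\Lambda$.

The operator $\sum_j|j\rangle\langle j|\otimes A_j$ is block-encoded with one call to Data Input 2, a uniform superposition over $l$, a controlled rotation, and $\tilde O(d)$ further gates and random access swaps. The truncated generators of a query and an addition are

$$\sqrt{\Lambda/M}\sum_j|j\rangle\langle j|\otimes\mathsf J\otimes(A_j+A_j^\dagger)\qquad\text{and}\qquad\tfrac12\alpha\sqrt{M\Lambda}\,(A_j-A_j^\dagger).$$

By Fact 1(e), their exponentials cost $\tilde O(1)$ and $\tilde O(1+|\alpha|M)$ calls, with error $\delta/(2S)$ each. ∎

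## Appendix B. Proof of Theorem 5

### B.1 Coordinates and feature states

We use columns with small hidden biases, as in the ridge regression bounds of Hazan and Koren [23] and Chen and de Wolf [24]. The quantum step is an adversary argument in the style of [25].

Put $\beta=\sqrt{1800\eta}\le\frac14$, $n=\lfloor R^2/((d+1)\beta^2)\rfloor$ and $\tau=\beta/\sqrt n$. Let $\vartheta=\operatorname{artanh}\tau\in[\tau,2\tau]$. Draw $b\in\{\pm1\}^n$ uniformly. An example has uniform $y\in\{0,1\}$ and $x=(2y-1)z/\sqrt n$. The signs $z_k$ are independent of each other and of $y$, and have means $\tau b_k$.

Write $s=\sqrt n\,x$. Bayes' rule gives

$$c(x)=\tfrac12+\tfrac12\tanh(\vartheta\langle b,s\rangle)=u\big(\tfrac12\vartheta\sqrt n\,\langle b,x\rangle\big).$$

This lies in the class, since the corresponding $v$ has norm $\frac12\vartheta n\sqrt{d+1}\le R$.

*A good hypothesis reveals $b$.* The density of $s$ relative to the uniform distribution is $(1-\tau^2)^{n/2}\cosh(\vartheta\langle b,s\rangle)\ge\frac12$. Thus $\varepsilon(h)\le\eta$ implies squared error at most $2\eta$ under the uniform distribution. Let $S$ be a sum of $n-1$ uniform signs. Since $\tanh'(t)\ge1-t^2$, the degree-one Fourier coefficients of $c$ satisfy

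$$b_k\hat c(k)=\tfrac14\mathbb E\big[\tanh(\vartheta(S+1))-\tanh(\vartheta(S-1))\big]\ge\tfrac\vartheta2(1-\vartheta^2n)\ge\tfrac\tau3.$$

By Parseval's identity, $\operatorname{sign}\hat h(k)\ne b_k$ for at most $18\eta/\tau^2=n/100$ indices. The learner therefore yields guesses for the $b_k$ with average error probability at most $0.02$.

Fix the labels, which are independent of the matrix $Z$ whose rows are the vectors $z$. A coordinate query is a query to $Z$. One phase query prepares $|x_j\rangle$, so Data Input 2 can be implemented with $d$ queries to $Z$.

*Part 1.* For each $k$, couple matrices $Z^+$ and $Z^-$ distributed as $Z$ given $b_k=+1$ and $b_k=-1$. They agree outside column $k$. Within that column, use the monotone coupling independently for each entry. Given either matrix, an entry of column $k$ differs with probability at most $2\tau$.

Let $\phi_t^Z$ be the state after $t$ queries, and define

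$$\Phi_t:=\sum_k\mathbb E\operatorname{Re}\langle\phi_t^{Z^+}|\phi_t^{Z^-}\rangle.$$

Initially $\Phi_0=n$. Let $\Pi_{jk}$ project onto queries to entry $(j,k)$. One query changes the $k$-th inner product by at most the sum of $\|\Pi_{jk}\phi_t^{Z^+}\|^2+\|\Pi_{jk}\phi_t^{Z^-}\|^2$ over the differing entries. The equal mixture of $Z^+$ and $Z^-$ has the law of $Z$ for every $k$. Hence

$$|\Phi_{t+1}-\Phi_t|\le4\tau\sum_{j,k}\mathbb E\|\Pi_{jk}\phi_t^Z\|^2\le4\tau.$$

At the end, the $k$-th inner product has modulus at most $\sqrt{p^+}+\sqrt{p^-}$, where $p^\pm$ are the probabilities of guessing $b_k$ wrongly on $Z^\pm$. Jensen's inequality gives $\Phi\le2n\sqrt{0.02}<0.3n$. The number of queries is thus $\Omega(n/\tau)=\Omega(R^3/\eta^2)$.

*Part 2.* Given $b$ and the earlier answers, a newly read entry has relative entropy at most $\tau^2$ from a uniform sign. So $Q$ queries give at most $Q\tau^2$ nats of information about $b$. Fano's inequality requires $\Omega(n)$ nats. Hence $Q=\Omega(n/\tau^2)=\Omega(R^4/\eta^3)$. ∎

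### B.2 Kernel entries

We use hidden blocks, as in [7], of two different sizes, as in [8]. Put $\beta=400\sqrt\eta\le\frac14$, $D=\lfloor R^2/(2(d+1)\beta^2)\rfloor$ and $\vartheta=\frac12\operatorname{artanh}\beta\in[\beta/2,\beta]$. Let $e_{k,t}$, for $k\in[D]$ and $t\in\{1,2\}$, be the standard basis of $\mathbb R^{2D}$. Draw $b\in\{\pm1\}^D$ uniformly.

For each example, choose $y\in\{0,1\}$ and $k\in[D]$ uniformly. Independently, choose $t=1$ with probability $2/3$ and $t=2$ otherwise. Draw a sign $z$ with mean $\beta b_k$, and set $x=(2y-1)z\,e_{k,t}$. Then $c(\pm e_{k,t})=u(\pm\vartheta b_k)$, and the corresponding $v$ has norm $\vartheta\sqrt{2D(d+1)}\le R$.

Let $F=\sum_j\alpha_j\mathcal K_d(x_j,\cdot)$ be the learner's output. Call $k$ *solved* if $F$ is within $\vartheta/4$ of $\pm\vartheta b_k$ at all four points $\pm e_{k,t}$. We have $u'\ge\frac12$ on $[-\frac54\vartheta,\frac54\vartheta]$, and each point has mass at least $1/(6D)$. An unsolved $k$ thus contributes at least $\beta^2/(1536D)$ to the error. For a successful learner, the expected fraction of unsolved indices is at most $0.02$.

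*Few examples are revealed.* Suppose the learner makes $Q$ queries. We give it extra information. When it queries distinct examples $i,j$ with $k_i=k_j$, reveal both completely. Also reveal any example that has occurred in at least $D/2$ queries. Diagonal entries equal $1$, and entries with $k_i\ne k_j$ equal $1/(d+1)$.

Given the transcript and all other examples, the index $k_i$ of an unrevealed example is uniform over at least $D/2$ values. A query involving it finds a match with probability at most $2/D$. The expected number of revealed examples is therefore at most $4Q/D+4Q/D$.

Let $\mathcal G$ consist of the learner's coins, the labels, all indices $k_j$, and the transcript. The first three are independent of $b$. Each revealed pair $(t_j,z_j)$ carries at most $\beta^2$ nats about $b$. Hence $I(b;\mathcal G)\le8\beta^2Q/D$. If $Q\le D^2/(80\beta^2)$, Fano's inequality shows that any guesses for the $b_k$ based on $\mathcal G$ have average error at least $1/4$.

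*Unrevealed examples do not help.* Define $\chi_j=1$ if $t_j=1$ and $\chi_j=-2$ otherwise. Put $F_{k,t}=\frac12(F(e_{k,t})-F(-e_{k,t}))$. Taking the odd part of the kernel gives

$$F_{k,1}-2F_{k,2}=\sum_{j:\,k_j=k}a_jz_j\chi_j=C_k+V_k.$$

Here $a_j=\frac{\lceil d/2\rceil}{d+1}(2y_j-1)\alpha_j$, and $C_k$ and $V_k$ collect the revealed and unrevealed examples. The $a_j$ and $C_k$ are determined by $\mathcal G$. If $k$ is solved, then $b_k(C_k+V_k)<0$.

Given $\mathcal G$ and $b$, the unrevealed pairs $(t_j,z_j)$ are independent and keep their original law. Since $\mathbb E\chi_j=0$, $\mathbb E\chi_j^2=2$ and $\mathbb E\chi_j^4=6$, the sum $V_k$ is centered and $\mathbb EV_k^4\le3(\mathbb EV_k^2)^2$. Hölder's inequality gives $\mathbb E|V_k|\ge(\mathbb EV_k^2/3)^{1/2}$. Cauchy–Schwarz applied to the positive part of $b_kV_k$ then gives $\Pr[b_kV_k\ge0]\ge1/12$.

Use $-\operatorname{sign}C_k$ as a guess for $b_k$. Whenever it is wrong, $b_kC_k\ge0$, and so $k$ is unsolved with conditional probability at least $1/12$. The expected unsolved fraction is at least $1/48>0.02$, a contradiction. Thus $Q>D^2/(80\beta^2)=\Omega(R^4/\eta^3)$. ∎

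## Appendix C. Quantum subroutines

**Fact 1 (Block-encodings [27]).**

(a) Products of block-encoded matrices can be block-encoded. So can linear combinations whose coefficients have $\ell_1$-norm at most one, using one controlled selection of the terms.

(b) For an $N\times N$ matrix $A$ with entries in $[-1,1]$, $O(1)$ entry queries block-encode $A/N$.

(c) A block-encoding of $A$ gives a walk operator, costing two calls, whose $l$-th power block-encodes $\mathrm T_{2l}(\sqrt{A^\dagger A})$.

(d) Suppose a real vector $z$ is block-encoded and $t\|z\|\le\frac12$. Then $\tilde O(1+t)$ calls block-encode a real vector within $\delta$ of $tz$, determined by $z$, $t$ and $\delta$. The circuit can be computed in time $\tilde O(1+t^3)$ [28]. In Lemma 2 this is $\tilde O(\Delta^{-3/2})$ once per stage, which is within all stated bounds.

(e) If $H$ is anti-Hermitian and $H/t$ is block-encoded, then $e^H$ can be implemented within $\delta$ with $\tilde O(1+t)$ calls, for instance by truncated Taylor series [29].

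**Fact 2 (Amplitude estimation [30]).** The norm of a block-encoded vector, and the inner product of two block-encoded real vectors, can be estimated within $\theta\in(0,1)$ with failure probability $\delta$ using $O(\theta^{-1}\log(1/\delta))$ calls.

**Fact 3 (Phase estimation [31]).** For $\theta\in(0,1)$, there is a unitary circuit with $\tilde O(1/\theta)$ gates and controlled calls to $e^{\varphi\mathsf J}$ whose measured output $\hat\varphi\in(-\pi,\pi]$ has mean square circular distance at most $\theta^2$ from $\varphi$. It uses the known eigenvector $(1,-i)/\sqrt2$.

**Fact 4 (Real circuits).** A circuit with real oracle gates can be rewritten with real gates only, by adding one qubit that distinguishes real and imaginary parts. The oracle calls and the output distribution are unchanged.
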